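# Universality of the Steepest Descent Method for the Exponential Penalty in the Absence of Slow Decay

Claude

*Autonomous unpublished manuscript*

Let $f(x,r)$ be the exponential penalty of a linear program with a nonempty bounded optimal set, and let $r(t)$ be a $\mathcal C^1$ function decreasing to 0. Every solution of $\dot u=-\nabla_xf(u,r(t))$ converges to an optimal point, and we ask which one. Under Cominetti's Slow Decay condition it is always the centroid. We show that for every other $r(t)$ the dependence of the limit on the initial point is universal: given a nonexpansive self-map $F$ of $Q=[-1,1]^d$ and $\varepsilon>0$, there is a linear program in additional variables, with optimal set $Q\times\{0\}$, whose flow carries each optimal point $(s,0)$ to a limit within $\varepsilon$ of $(F(s),0)$. If $F$ is computable in polynomial space, the program can be written down in polynomial time, even for exponentially small $\varepsilon$. For $r(t)=1/t$ the converse holds, among rational programs with a bounded full-dimensional feasible set. The main tool is an approximation of arbitrary nonexpansive self-maps of $Q$ by products of projections onto half-spaces of $\mathbb R^{2d+2}$.

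*Keywords:* linear programming, exponential penalty, steepest descent, selection of minimizers, nonexpansive maps, products of projections.

*2020 Mathematics Subject Classification:* 90C05, 47H09, 34G25, 68Q17.

## 1. Introduction

This paper is about the point selected, as $t\to\infty$, by the evolution equation

$$(E)\qquad \dot u(t)=-\nabla_xf(u(t),r(t)),\qquad u(t_0)=u_0 .$$

Here

$$f(x,r)=c'x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r]$$

is the exponential penalty of the linear program

$$(P)\qquad \min_x\{c'x: Ax\le b\},$$

whose optimal set $S$ is nonempty and bounded. The function $r:[t_0,\infty)\to(0,\infty)$ is a *schedule*, meaning that it is of class $\mathcal C^1$ and decreases to 0.

Cominetti [11] proposed (E) as a way of solving (P) without following the path of minimizers of $f(\cdot,r)$. He proved that under the condition

$$\text{Slow Decay:}\qquad \int_{t_0}^\infty\frac1{r(t)}\exp(-K/r(t))\,dt=\infty\quad\text{for all }K>0,$$

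all solutions converge to the *centroid* of $S$, a point described in [13] by a finite sequence of linear programs. For rapidly decreasing schedules he obtained convergence to an unidentified point of $S$. Baillon and Cominetti [4] later proved convergence with no assumption on the rate, and more general approximation schemes were treated in [2], [3], [12]. The question of identifying the limit also arises for the autonomous equation

$$(A)\qquad \dot u(t)\in-c-N_{\{Ax\le b\}}(u(t)),$$

where $N$ denotes the normal cone. There convergence is due to Bruck [8], and Lemaire [17] described the limit by an asymptotic variational principle.

One property of the limit is immediate from convexity: it is a nonexpansive function of $u_0$. We show that, as soon as Slow Decay fails, every nonexpansive behavior occurs up to an arbitrarily small error. This covers $r(t)=1/t^a$ and the borderline schedule $r(t)=1/\ln t$ singled out in [11].

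To state the results, call (P) *regular* if its data are rational and its feasible set is bounded and has nonempty interior. Suppose that $S=Q\times\{0\}$, where $Q=[-1,1]^d$. The solution of (E) starting at $(s,0)\in S$ tends to a point $(\Sigma(s),0)$. We call $\Sigma:Q\to Q$ the *selection map* of the program. Under Slow Decay it is constant. For each fixed schedule that violates Slow Decay we prove the following.

- The uniform closure of the selection maps of regular programs is the set of all nonexpansive self-maps of $Q$ (Theorem 5.2).
- A nonexpansive map computable in polynomial space is obtained, to $k$ binary digits, from a program constructed in polynomial time. For $r(t)=1/t$ no other maps are obtained in this way (Theorem 5.3).

Thus Slow Decay is the exact frontier between selection of the centroid and universality. Two very special cases already rule out simple descriptions of the limit. The map $s\mapsto-s$ excludes every selection rule of proximal type, and constant maps show that locating the limit is PSPACE-hard (Corollary 5.4). The construction also applies to (A), with starting points outside $S$ (Theorem 5.5). Our programs use auxiliary variables and depend on the schedule. Their coefficients have widely different magnitudes, although in the effective statements they have polynomially many digits.

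PSPACE-hardness of predicting the output of an optimization method is known for Dantzig's simplex rule [15] and for online gradient descent [10]. Those results encode one bit in one run. Here a whole nonlinear map is prescribed, for all initial points in $Q$ at once.

The geometric step is Theorem 3.1, on products of projections onto half-spaces. Its linear antecedents are the factorizations of contractions into orthogonal projections [19]. For scalar-valued 1-Lipschitz functions, density of networks built from convex gradient steps is proved in [18]. Our proof starts from the "leapfrog" motion in doubled dimension, used in [1] and [6]. We add a fast circular coordinate whose phase allows the points of a finite set to be pushed one at a time. The effective version uses the permutation programs of Barrington [5] and of Cai and Furst [9]. It also uses the familiar devices of extracting digits by piecewise linear circuits and of enforcing gates by rapidly decreasing weights (see for instance [14]).

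Section 2 collects the auxiliary facts. Section 3 reduces nonexpansive maps to products of projections, section 4 encodes such a product in a linear program, and section 5 analyzes the flow.

## 2. Preliminaries

Norms are Euclidean unless indicated, and $r_0=r(t_0)$. For a regular program, (E) has a unique global solution [11, Thm. 3.1]. It converges to a point $u_\infty\in S$ for every schedule [4], and under Slow Decay $u_\infty$ is the centroid [11, Thm. 3.3]. Convexity gives

$$\langle\dot u,u-\bar u\rangle\le f(\bar u,r(t))-f(u,r(t))\qquad\text{for all }\bar u. \tag{2.1}$$

Adding two such inequalities shows that the distance between two solutions never increases. Hence selection maps are nonexpansive.

We first bound the constraint violations along a solution. Put

$$\lambda_i=\exp[(A_iu-b_i)/r],\qquad Z=\sum_i\lambda_i,$$

so that $\dot u=-c-A'\lambda$.

**Lemma 2.1.** *Suppose that $u^\circ$, $\rho\in(0,1]$ and $\Gamma$ satisfy $A_iu^\circ\le b_i-\rho$ for all $i$, and*

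$$\|u-u^\circ\|\le\Gamma\big(1+\max_i(A_iu-b_i)_+\big)\quad\text{for all }u.$$

*Let $Z_0=\max\{m^2,4\Gamma\|c\|/\rho\}$. Whenever $Z\ge Z_0$,*

$$\langle A'\lambda,\dot u\rangle\le-\rho^2Z^2/(8\Gamma^2). \tag{2.2}$$

*If $u_0$ is feasible, then $A_iu(t)-b_i\le r_0\ln Z_0$ for all $i$ and all $t\geq t_0$.*

**Proof.** Let $\Psi=r\ln Z$, which dominates every $A_iu-b_i$. If $Z\ge Z_0$, Jensen's inequality gives $r\sum\lambda_i\ln\lambda_i\ge rZ\ln(Z/m)\ge Z\Psi/2$. Therefore

$$\Gamma(1+\Psi)\|A'\lambda\|\ge\langle A'\lambda,u-u^\circ\rangle\ge Z(\rho+\Psi/2)\ge\rho Z(1+\Psi)/2 .$$

Thus $\|A'\lambda\|\ge\rho Z/(2\Gamma)\ge2\|c\|$, which implies (2.2).

Next,

$$\dot\Psi=\langle A'\lambda,\dot u\rangle/Z+\dot r\Big(\ln Z-\sum_i\lambda_i\ln\lambda_i/Z\Big),$$

and the last bracket is nonnegative. So $\Psi$ cannot increase while it exceeds $r_0\ln Z_0$. For a feasible start, $\Psi(t_0)\le r_0\ln m$. □

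Accuracies will be written $\varepsilon=2^{-k}$, with $k$ counted in unary. A quantity is *moderate* if it is at most $2^{p}$, with $p$ polynomial in the size of the data at hand, including $k$ and the dimension.

We consider families $F_w:[-1,1]^{d}\to[-1,1]^{d}$ indexed by binary words $w$, where $d=d(w)$ is polynomially bounded and computable in polynomial time. Such a family is *computable in polynomial space* if a polynomial space algorithm, given $w$, $k$ and a rational $s$, returns a rational vector of polynomial size within $2^{-k}$ of $F_w(s)$.

The next lemma is due to Cai and Furst [9], following Barrington [5]. We recall the argument to fix the form we need.

**Lemma 2.2.** *Let $\mathcal L\in\mathrm{PSPACE}$. To each word $v$ one can associate permutations $\pi_1,\dots,\pi_I$ of $\{1,\dots,5\}$ whose composition is the identity if $v\in\mathcal L$ and a 5-cycle otherwise. The length $I$ is moderate, and $I$ and $\pi_i$ are computable in polynomial time from $v$ and $i$.*

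**Proof.** By completeness of quantified Boolean formulas, the truth value of "$v\notin\mathcal L$" is the value of a complete binary NAND tree of polynomial depth with leaves computable in polynomial time. For each 5-cycle $\pi$ there are 5-cycles $\phi,\psi$ with $\pi^{-1}=\phi\psi\phi^{-1}\psi^{-1}$ [5].

For a node $a$ with value $|a|\in\{0,1\}$, define a word $W(a,\pi)$ with product $\pi^{|a|}$ as follows. At a leaf use one letter. At a node with children $a_1,a_2$ use

$$\pi\,W(a_1,\phi)\,W(a_2,\psi)\,W(a_1,\phi^{-1})\,W(a_2,\psi^{-1}),$$

absorbing $\pi$ into the first letter. The word at the root has length $4^{\text{depth}}$, and any of its letters is found by one descent of the tree. □

## 3. Products of projections

Let $Q_R=[-R,R]^d$, and let $H_0,\dots,H_{N-1}$ be closed half-spaces of $\mathbb R^D$, $D\ge d$. For $s\in Q_R$ put $y^0(s)=(s,0)$, and let $y^{j+1}(s)$ be the projection of $y^j(s)$ onto $H_j$. We say that the sequence *$\varepsilon$-realizes* $F:Q_R\to Q_R$ if

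$$\|y^N(s)-(F(s),0)\|\le\varepsilon\qquad\text{for all }s\in Q_R .$$

Projections are nonexpansive, so concatenating such sequences realizes the composition of the maps, and the errors add.

**Theorem 3.1.** *Let $R\ge1$ be an integer, let $F:Q_R\to Q_R$ be nonexpansive and let $\varepsilon=2^{-k}$. There is a sequence of rational half-spaces of $\mathbb R^{2d+2}$ which $\varepsilon$-realizes $F$ and satisfies $\|y^j(s)\|_\infty\le\max\{R,2\}+\varepsilon$ for all $j$ and $s$. Its length is moderate and depends only on $d,R,k$. Each $H_j$ is computable from $j$ in polynomial time, using at most one evaluation of $F$ to polynomially many digits.*

**Proof.** It is enough to carry $(s,0,0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^2$ to within $\varepsilon$ of $(0,F(s),0)$. Indeed, we can then halve $\varepsilon$ and append the same construction for the identity map, with the first two blocks exchanged.

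*Step 1: A strict contraction of a grid.* Let $\mathcal G=Q_R\cap\Delta\mathbb Z^d$, where $\Delta$ is the largest power of 2 with $\Delta d\le\varepsilon/4$. Put $\kappa=\varepsilon/(8Rd)$. For $p\in\mathcal G$ fix a rational $v_p$ within $\kappa\Delta/4$ of $(1-\kappa)F(p)$. Then $v_p\in Q_R$ and $\|v_p-F(p)\|\le\varepsilon/4$. Also $\|v_p-v_q\|\le(1-\kappa/2)\|p-q\|$. With $\mu=\kappa\Delta^2/8$ we get

$$\tfrac12\big(\|p-q\|^2-\|v_p-v_q\|^2\big)\ge2\mu\qquad(p\ne q). \tag{3.1}$$

*Step 2: A motion in which each point heads towards all the others.* For $t\in[0,\pi/2]$ set

$$\chi(t)=\sin t\cos t,\qquad g_p=\tfrac12(\|p\|^2-\|v_p\|^2),\qquad \phi_p(t)=\Omega t+g_p\chi(t)/\Omega,$$

where $\Omega$ is a large multiple of 4. Define

$$X_p(t)=\big(p\cos t,\ v_p\sin t,\ \cos\phi_p(t)-1,\ \sin\phi_p(t)\big).$$

This curve joins $(p,0,0)$ to $(0,v_p,0)$, and $\|X_p\|_\infty\le\max\{R,2\}$. A direct computation gives

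$$\langle\dot X_p,X_q-X_p\rangle=\chi\Big[\tfrac12\big(\|p-q\|^2-\|v_p-v_q\|^2\big)-(g_q-g_p)\Big]+\dot\phi_p\sin(\phi_q-\phi_p).$$

Let $G=dR^2$, so that $|g_p|\le G$. We have $|\dot\phi_p-\Omega|\le G/\Omega$ and $\phi_q-\phi_p=(g_q-g_p)\chi/\Omega$. Since $|\sin a-a|\le|a|^3/6$, the last term above differs from $(g_q-g_p)\chi$ by at most $3G^3\chi/\Omega^2$. It therefore cancels the term of uncontrolled sign in the bracket. Choosing $\Omega$ moderate with $3G^3/\Omega^2\le\mu$, we deduce from (3.1) that

$$\langle\dot X_p(t),X_q(t)-X_p(t)\rangle\ge\mu\chi(t)\qquad(p\ne q). \tag{3.2}$$

*Step 3: Pushing one point at a time.* Let $V\geq 1$ be a moderate bound for $\|X_p\|,\|\dot X_p\|,\|\ddot X_p\|$, depending only on $d,R,k$. Put $t_*=\varepsilon/(16V)$. Divide $[t_*,\pi/2-t_*]$ into a moderate number of intervals of equal length $h\le\mu\chi(t_*)/(8V^2)$. For each interval $[t,t+h]$ and each $p\in\mathcal G$ let

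$$H_{t,p}=\{x:\langle X_p(t+h)-X_p(t),\,x-X_p(t+h)\rangle\ge0\}.$$

For $q\ne p$ and $\bar t\in\{t,t+h\}$, (3.2) gives

$$h^{-1}\langle X_p(t+h)-X_p(t),\,X_q(\bar t)-X_p(t+h)\rangle\ge\mu\chi(t)-4V^2h\ge\mu\chi(t_*)/2. \tag{3.3}$$

So the projection onto $H_{t,p}$ sends $X_p(t)$ to $X_p(t+h)$ and fixes both $X_q(t)$ and $X_q(t+h)$.

List these half-spaces by increasing $t$, and for equal $t$ in lexicographic order of $p$. Their product sends $X_p(t_*)$ exactly to $X_p(\pi/2-t_*)$, simultaneously for all $p$.

*Step 4: Conclusion.* Given $s\in Q_R$, take $p\in\mathcal G$ with $\|s-p\|\le\varepsilon/4$. The orbit of $(s,0,0)$ stays within $\varepsilon/4+Vt_*$ of the orbit of $X_p(t_*)$. Since $\|v_p-F(s)\|\le\varepsilon/2$, it ends within $3\varepsilon/4+2Vt_*=7\varepsilon/8$ of $(0,F(s),0)$.

Finally, (3.3) shows that the reciprocals of the lengths of the normal vectors are moderate. Rounding all coefficients to polynomially many digits therefore changes the orbits by at most $\varepsilon/8$. The half-space $H_{t,p}$ involves $F$ only through $v_p$. □

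If $F$ is computable in polynomial space, so are these half-spaces. At the price of more dimensions, they can be made computable in polynomial time.

**Proposition 3.2.** *Let $(F_w)$ be a family of nonexpansive maps computable in polynomial space. Then $F_w$ is $2^{-k}$-realized by a sequence of moderate length in $\mathbb R^{20d+22}$ with $\|y^j(s)\|_\infty\le4$, whose $j$-th half-space is computable in polynomial time from $(w,k,j)$.*

**Proof.** Let $H_j\subset Y:=\mathbb R^{2d+2}$ be given by Theorem 3.1 with $R=1$ and accuracy $\varepsilon/2$. The orbits lie in the cube $[-3,3]^{2d+2}$. Encode these half-spaces by binary strings of a fixed polynomial length. The statement "$a$ is the code of $H_j$" is decidable in polynomial space. Let $\pi_1,\dots,\pi_I$ be the permutations that Lemma 2.2 associates with it, listed in order of application and padded to a length independent of $(j,a)$.

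Permutations act on $Y^5$ by permuting the blocks. For every $j$ in increasing order, and every string $a$ that encodes a half-space, perform the following operations.

1. Apply $\pi_1,\dots,\pi_I$.
2. Project the first block onto the half-space with code $a$, and then onto $[-3,3]^{2d+2}$.
3. Apply $\pi_I^{-1},\dots,\pi_1^{-1}$.
4. Set the last four blocks to zero.

For the other strings $a$, perform the same number of identity operations.

Consider the effect of one round on $(y^j(s),0,0,0,0)$. If $a$ is the code of $H_j$, the result is $(y^{j+1}(s),0,0,0,0)$. For any other $a$, every point $(y,0,0,0,0)$ of the cube is left unchanged: operation 1 removes $y$ from the first block, and operation 4 erases whatever operation 2 has written there.

The whole list thus carries $(s,0)$ to within $\varepsilon/2$ of $(F_w(s),0)$. It consists of a moderate number $N_1$ of nonexpansive self-maps of $[-3,3]^{10d+10}$, each computable in polynomial time from its index. Replace each of them by the sequence of Theorem 3.1, with $R=3$ and accuracy at most $\varepsilon/(2N_1)$. □

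## 4. The linear program

Fix half-spaces $H_j=\{y\in\mathbb R^D:a_j'y\le\beta_j\}$, $0\le j<N$, with integer coefficients and $a_j\ne0$. Repeating the last one, we may assume $N=2^q\ge2$. Suppose that a circuit of NAND gates computes, from the digits of $j$, the digits of the positive and negative parts of these coefficients. Then

$$a_j'y-\beta_j=\sum_{\nu=1}^{n_0}\chi_\nu(j)\,\varphi_\nu(y),$$

where the $\chi_\nu(j)\in\{0,1\}$ are the outputs of the circuit and each $\varphi_\nu$ has the form $\pm2^ly_i$ or $\pm2^l$. "Moderate" now refers to the size of the circuit and to $k$. Let $B\geq 1$ be a moderate bound for all $|\varphi_\nu|$ on $[-7,7]^D$.

We introduce a scalar variable $\theta$ and write

$$x=(y,\theta),\qquad \tau=N(3-4\theta),\qquad X=[-7,7]^{D+1}.$$

The quantity $\tau$ will serve as a clock, with $H_j$ acting while $\tau$ crosses $[j,j+1]$.

A *gate* is a new variable with a rule $z_l=\max\{\ell_l,\tilde\ell_l\}$, where $\ell_l,\tilde\ell_l$ are rational affine functions of $x$ and of the earlier gates. We first list the *clock gates*, which depend only on $\theta$. Polynomially many of them provide the following functions.

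- *Functions $\chi_\nu\in[0,1]$ equal to $\chi_\nu(j)$ for $\tau\in[j+\frac18,j+1]$.* Start with $\tau_q=\tau$. For $i=q-1,\dots,0$, let $d_i$ be $8(\tau_{i+1}-2^i)$ clipped to $[0,1]$, and put $\tau_i=\tau_{i+1}-2^id_i$. On the stated interval the $d_i$ are the digits of $j$. Feed them to the circuit, reading NAND$(a,b)$ as $1-(a+b-1)_+$.
- *The function $\Delta$ equal to $\operatorname{dist}(\tau,\mathbb Z)$ on $[0,N]$ and to 0 elsewhere.* Start with $(\min\{\tau,N-\tau\})_+$ and apply $a\mapsto\min\{a,2^i-a\}$ for $i=q-1,\dots,0$.
- *The gates* $G=2Bn_0(3-8\Delta)_+$, $\ o_\nu=\max\{1-\chi_\nu,\tau-N\}$ *and* $\theta^+=\max\{\theta,0\}$.

Next come the gates

$$\mu_\nu=(B+\varphi_\nu(y)-4Bo_\nu)_+,\qquad \Phi=\Big(\sum_\nu(\mu_\nu-B\chi_\nu)-G\Big)_+ .$$

Last come the *terminal gates*, which are $(\pm y_i-1-35\theta^+)_+$ for $i\le d$ and $(\pm y_i-35\theta^+)_+$ for $i>d$.

**Lemma 4.1.** *For $x\in X$ the gates have the following values.*

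*(a) If $0\le j<N$ and $\tau\in[j-\frac14,j+\frac54]$, then $\Phi=(a_j'y-\beta_j-G)_+$. Here $G\ge0$, and $G=0$ for $\tau\in[j+\frac38,j+\frac58]$.*

*(b) If $\tau\le\frac14$ or $\tau\ge N-\frac14$, then $\Phi=0$.*

*(c) Always $0\le\mu_\nu\le2B$, and $\mu_\nu=0$ if $\tau\ge N+1$. The terminal gates vanish if $\theta\ge\frac15$.*

**Proof.** Part (c) is immediate from the definitions. If $\Delta\le\frac14$, then $G\ge2Bn_0$, so both $\Phi$ and $(a_j'y-\beta_j-G)_+$ vanish. This gives (b), and it gives (a) outside $[j+\frac14,j+\frac34]$. On that interval $o_\nu=1-\chi_\nu(j)$, and hence $\mu_\nu-B\chi_\nu=\chi_\nu(j)\varphi_\nu(y)$. □

In a linear program the rules can only be imposed as inequalities, so we choose costs that make them tight. Define $z(x,\xi)$ recursively by

$$z_l=\max\{\ell_l,\tilde\ell_l\}+\xi_l .$$

For fixed $x$, the map $\xi\mapsto z(x,\xi)$ is a bijection. Let $L$ be a moderate Lipschitz constant of $z(\cdot,\cdot)$ for the maximum norms.

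Give a weight $\Lambda>0$ to $\Phi$, a weight $\gamma_0>0$ to each $\mu_\nu$, and weight 1 to the terminal gates. Going backwards through the clock gates, give them the weights $\gamma_l=1+L\sum_{i>l}\gamma_i$. Let $\gamma$ be the vector of all the weights.

Then $\gamma'z(x,\xi)$ is strictly increasing in each $\xi_l$. For a clock gate this follows from the choice of its weight. For the others it holds because increasing them decreases no later gate. Writing $g(x)=\gamma'z(x,0)$, we obtain for $\eta\geq 0$

$$\gamma'z(x,\xi)\ge g(x)-\eta L\|\gamma\|_1\ \text{ if }\xi\ge-\eta\mathbf 1,\qquad \gamma'z(x,\eta\mathbf 1)\le g(x)+\eta L\|\gamma\|_1. \tag{4.1}$$

Choose recursively a moderate vector $z^\circ$ such that $z_l^\circ\ge\max\{\ell_l,\tilde\ell_l\}(x,z^\circ)+1$ for all $x\in X$. Choose a moderate $R$ such that $R-1$ bounds $\|z^\circ\|_\infty$ and also $\|z(x,\xi)\|_\infty$ for $x\in X$, $0\le\xi\le\mathbf 1$. By Lemma 4.1, $z(x,0)$ has the same value $z^*$ for all $x=(y,0)$ with $y\in Q\times\{0\}$.

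The variables of our program are

$$u=(y,\theta,\zeta)\in\mathbb R^n,\qquad \zeta=\delta(z-z^*).$$

The small factor $\delta$ makes the gates almost free to move in the Euclidean metric of $u$. The *hard constraints* are

$$\ell_l-z_l\le0,\quad \tilde\ell_l-z_l\le0,\quad \pm z_l-R\le0,\quad \pm x_i-6\le0. \tag{4.2}$$

The program minimizes

$$c'u=-C\theta+\gamma'(z-z^*)$$

subject to the rows (4.2), each multiplied by $\sigma$, and to one *soft constraint* $\alpha\theta\le0$. All parameters are positive rationals.

**Lemma 4.2.** *Suppose $\alpha,\sigma\ge1$, $2\delta R\le1$ and $C>L\|\gamma\|_1$. Then the program is regular, its feasible set lies in $[-6,6]^n$, and its optimal set is $Q\times\{0\}$. Lemma 2.1 applies with $\rho=1$ and $\Gamma=7\sqrt n$.*

**Proof.** Let $\zeta^\circ=\delta(z^\circ-z^*)$. At $u^\circ=(0,-1,\zeta^\circ)$ all rows have slack at least 1. The bounds in (4.2) give the inclusion and the value of $\Gamma$.

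For fixed $x$ the only optimal $z$ is $z(x,0)$. The function $-C\theta+g(x)$ is strictly decreasing in $\theta$, so optimality forces $\theta=0$. There $\tau=3N$, and $g$ is a constant plus the sum of the terminal gates. This sum vanishes exactly for $y\in Q\times\{0\}$. □

## 5. The steepest descent method

The penalty of the soft constraint has an equilibrium proportional to $r(t)$, and this will drive the clock. We call $y_1,\dots,y_d$ the *visible* coordinates.

**Proposition 5.1.** *Fix a schedule violating Slow Decay and let $\varepsilon=2^{-k}$. Suppose that for all $s\in Q$ the half-spaces of section 4 satisfy $\|y^j(s)\|_\infty\le4$ for every $j$, and that the visible part of $y^N(s)$ lies in $[-1+3\varepsilon,1-3\varepsilon]^d$. Then one can choose the parameters, in time polynomial in $k$ and in the size of the circuit, so that $\Sigma(s)$ is within $2\varepsilon$ of the visible part of $y^N(s)$ for all $s\in Q$.*

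**Proof.** Let $u(t)$ start at $(s,0)$, and write $y^j=y^j(s)$. The argument has five steps. All the estimates are uniform in $s$.

*Step 1: The parameters.* Fix a rational $\varrho>0$ such that $\theta^*(t):=\varrho\,r(t)\ln2$ satisfies $\theta^*(t_0)\in[1,2]$. Define $t_1$ by $\theta^*(t_1)=\frac14$. Let $J=[t_0,t_1]$ and let $V$ bound $|\dot\theta^*|$ on $J$. Since Slow Decay fails and $r\le r_0$, there is $K$ with

$$\int_{t_0}^\infty e^{-K/r(t)}dt<\infty. \tag{5.1}$$

These constants depend only on the schedule, and rational bounds for them suffice below.

Put $\omega=1/(128N)$ and $\varepsilon_1=\min\{\omega^2,\varepsilon^2/8\}$. Choose $\Lambda$ and $\gamma_0$ with

$$N(2000DNV/\Lambda)^2\le\varepsilon^2/4,\qquad 2Bn_0\gamma_0|J|\le\varepsilon_1 .$$

This determines $\gamma$. Let $M=(R+1)\|\gamma\|_1$, so that $|g|\le M$ on $X$. Choose $h,\eta>0$ with

$$Vh<\tfrac14,\qquad 4Mh\le\varepsilon^2/4,\qquad \eta\le\varepsilon/72,\qquad 2\eta L\|\gamma\|_1|J|\le\varepsilon_1/3 .$$

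Set $\alpha=p/\varrho$ and $C=\alpha2^p$, where $p$ is a polynomially bounded integer so large that

$$\alpha\ge\max\{1,r_0\},\qquad C>L\|\gamma\|_1,\qquad C\omega^2/4\ge2M+9V+3/h+mr_0. \tag{5.2}$$

We shall choose $\delta$ next, and $\sigma$ last.

The soft constraint and the cost of $\theta$ contribute $\psi_t(\theta)=-C\theta+r(t)e^{\alpha\theta/r(t)}$ to the penalty function. Its derivative is $C(e^{\alpha(\theta-\theta^*)/r}-1)$, which has the sign of $\theta-\theta^*$. Moreover,

$$\Big|\frac{d\psi_t}{d\theta}\Big|\ge\frac C2\min\{|\theta-\theta^*(t)|,1\}. \tag{5.3}$$

*Step 2: Elimination of the gates.* The constant $Z_0$ of Lemma 2.1 does not depend on $\sigma$, and it is at most a moderate multiple of $1/\delta$. If $\sigma\ge r_0\ln Z_0/\eta$, that lemma shows that

$$\text{all the expressions in (4.2) are at most }\eta\text{ at }u(t),\text{ for all }t\ge t_0. \tag{5.4}$$

In particular $x(t)\in X$ and $|c'u(t)|\le C_1:=7C+2M$.

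Let $\bar x=(\bar y,\bar\theta)$ be any point each of whose coordinates either lies in $[-5,5]$ or equals that of $x(t)$. Apply (2.1) at the point $\bar u$ determined by $\bar x$ and $z(\bar x,\eta\mathbf 1)$. The penalties of the bounds on unchanged coordinates cancel. All other hard constraints have slack at least $\eta$ at $\bar u$. Using (4.1) and (5.4), we get

$$\langle\dot x,x-\bar x\rangle\le\psi_t(\bar\theta)-\psi_t(\theta)+g(\bar x)-g(x)+e(t), \tag{5.5}$$

where

$$e(t)=2\eta L\|\gamma\|_1+mr_0e^{-\sigma\eta/r_0}+\delta(2R+1)\sqrt n\,\|\dot u(t)\|.$$

To bound the last term, first use (2.1) at $u^\circ$:

$$\frac d{dt}\tfrac12\|u-u^\circ\|^2\le2C_1+mr_0-rZ .$$

Hence $\int_JZ$ has a moderate bound independent of $\delta$ and $\sigma$. Next, by Lemma 2.1,

$$\frac d{dt}f(u,r)=-\|\dot u\|^2+\dot r\sum_i\lambda_i(1-\ln\lambda_i)\le-\|\dot u\|^2+|\dot r|\,\frac{r_0}{r}\,Z\ln Z_0 .$$

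The value of $f$ is at most $mr_0$ initially and at least $-C_1$ throughout. Thus $\int_J\|\dot u\|^2\le C_2\ln Z_0$, with $C_2$ moderate and independent of $\delta$ and $\sigma$.

The integral over $J$ of the last term of $e$ is therefore at most a moderate multiple of $\delta\sqrt{\ln(1/\delta)}$. Take $1/\delta$, and then $\sigma$, moderate and sufficiently large. We obtain

$$\int_Je\le\varepsilon_1,\qquad \delta(2R+1)\sqrt n\le\tfrac1{32}. \tag{5.6}$$

These bounds persist if $\sigma$ is increased.

*Step 3: The clock.* Let $E=\theta-\theta^*$, so that $|E|\le9$. Take $\bar x=(y(t),\theta^*(t))$ in (5.5). When $t\in J$ and $|E|\ge\omega$, (5.3) and (5.2) give

$$E\dot E\le-C\omega^2/4+2M+9V+e\le-3/h+e .$$

Initially $E^2/2\le2$, so $|E|$ reaches $\omega$ before time $t_0+h$. From then until $t_1$ we have $E^2\le\omega^2+2\varepsilon_1\le4\omega^2$. With $\tau^*=N(3-4\theta^*)$, it follows that

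$$|\tau-\tau^*|\le\tfrac1{16}\quad\text{and}\quad\theta\ge\tfrac15\qquad\text{on }[t_0+h,t_1]. \tag{5.7}$$

Define times $T_0<\dots<T_N$ by $\tau^*(T_j)=j$. They lie in $[t_0+h,t_1]$, since $Vh<\frac14$ and $\tau^*(t_1)=2N$.

*Step 4: The projections.* Taking $\bar x=(y^0,\theta(t))$ in (5.5), we find

$$\|y(t_0+h)-y^0\|^2\le4Mh+2\int_{t_0}^{t_0+h}e .$$

On $[t_0+h,t_1]$ the terminal gates do not contribute to $g$, by (5.7) and Lemma 4.1(c). So for $\bar y\in[-4,4]^D$,

$$\langle\dot y,y-\bar y\rangle\le\Lambda\big[\Phi(\bar y,\theta)-\Phi(y,\theta)\big]+\tilde e,\qquad\tilde e:=e+2Bn_0\gamma_0, \tag{5.8}$$

and $\int_J\tilde e\le2\varepsilon_1$. Before $T_0$ and after $T_N$ the bracket vanishes by Lemma 4.1(b). On $[T_j,T_{j+1}]$ the function $\Phi$ is given by Lemma 4.1(a).

Let $I_j$ be the segment $[y^j,y^{j+1}]$. It is either a single point of $H_j$ or a segment normal to the boundary of $H_j$ and ending on it. In both cases, if $\bar y$ is the point of $I_j$ nearest to an arbitrary $y$, then

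$$a_j'\bar y-\beta_j\le(a_j'y-\beta_j)_+,\qquad\|y-y^{j+1}\|^2\le\operatorname{dist}(y,I_j)^2+\operatorname{dist}(y,H_j)^2. \tag{5.9}$$

The first inequality implies $\Phi(\bar y,\theta)\le\Phi(y,\theta)$. Use (5.8) with this $\bar y$, and then with $\bar y=y^{j+1}$. On $[T_j,T_{j+1}]$ we obtain

$$\frac d{dt}\operatorname{dist}(y,I_j)^2\le2\tilde e,\qquad \frac d{dt}\|y-y^{j+1}\|^2\le-2\Lambda\Phi(y,\theta)+2\tilde e. \tag{5.10}$$

Since $\|y-y^{j+1}\|^2\le121D$, the second inequality gives $\Lambda\int_{T_j}^{T_{j+1}}\Phi\le62D$.

The condition $|\tau^*-j-\frac12|\le\frac1{16}$ holds for a time at least $1/(32NV)$. During that time $G=0$, and so $\Phi\ge\operatorname{dist}(y,H_j)$ because $\|a_j\|\ge1$. Hence at some $\bar t\in[T_j,T_{j+1}]$,

$$\operatorname{dist}(y(\bar t),H_j)\le2000DNV/\Lambda .$$

Apply the first inequality of (5.10) up to $\bar t$, then the second inequality of (5.9), and then the second inequality of (5.10). This yields

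$$\|y(T_{j+1})-y^{j+1}\|^2\le\|y(T_j)-y^j\|^2+\frac{\varepsilon^2}{4N}+2\int_{T_j}^{T_{j+1}}\tilde e .$$

Summing over $j$, and including the initial and final intervals, we conclude that

$$\|y(t_1)-y^N\|^2\le4Mh+\varepsilon^2/4+4\varepsilon_1\le\varepsilon^2. \tag{5.11}$$

*Step 5: The result is not forgotten.* We first show that the clock does not run back. For $t\ge t_1$ let

$$W=(\theta-\tfrac9{32})_+^2+\|\zeta-\zeta^\circ\|^2 .$$

By (5.6) the second term never exceeds $32^{-2}$. By Step 3, $W(t_1)\le32^{-2}$.

If $W\ge2\cdot32^{-2}$, then $\theta\ge\frac{10}{32}$. Apply (2.1) at $(y(t),\frac9{32},\zeta^\circ)$. Since $\theta^*\le\frac14$, (5.3) and (5.2) give

$$\tfrac12\dot W\le-C/2048+2M+mr_0<0 .$$

Therefore $W\le2\cdot32^{-2}$ for all $t\ge t_1$. It follows that $\theta\le\frac38$ and $\tau\ge N+1$.

Now suppose that the visible coordinates lie in $[-1+\varepsilon,1-\varepsilon]$. By (5.4), the gate variables satisfy $o_\nu\ge1-\eta$, while $\mu_\nu$, $\theta^+$ and the terminal variables are at least $-\eta$. The expressions in (4.2) that contain a visible coordinate are then bounded as follows:

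- those defining some $\mu_\nu$ are at most $2B-4B(1-\eta)+\eta\le-1$;
- those defining a terminal gate are at most $-\varepsilon+36\eta\le-\varepsilon/2$;
- the bounds $\pm y_i-6$ are at most $-5$.

So for $\sigma\varepsilon\ge2K$ the speed of the visible part is at most

$$m\sigma B\,e^{-\sigma\varepsilon/(2r(t))}\le m\sigma B\,e^{-(\sigma\varepsilon/2-K)/r_0}\,e^{-K/r(t)} .$$

By (5.1), a moderate $\sigma$ makes the integral of this bound over $[t_1,\infty)$ smaller than $\varepsilon$.

At time $t_1$ the visible coordinates lie in $[-1+2\varepsilon,1-2\varepsilon]$, by (5.11). They therefore never leave $[-1+\varepsilon,1-\varepsilon]$, and their total displacement after $t_1$ is less than $\varepsilon$. Together with (5.11), this proves the proposition. □

**Theorem 5.2.** *Fix a schedule and $d\ge1$. Consider the selection maps of all regular programs, in any number of variables, with optimal set $Q\times\{0\}$.*

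*(a) If Slow Decay holds, all these maps are constant.*

*(b) If Slow Decay fails, their uniform closure is the set of all nonexpansive maps $Q\to Q$. Programs with feasible set in $[-6,6]^n$ suffice.*

**Proof.** Part (a) is [11, Thm. 3.3]. In (b), uniform limits of selection maps are nonexpansive.

Conversely, let $F$ be nonexpansive and $\varepsilon=2^{-k}\le\frac18$. Apply Theorem 3.1 to $(1-4\varepsilon)F$. The resulting finite list of half-spaces is computed by some circuit, and it satisfies the hypotheses of Proposition 5.1. The corresponding program has $\|\Sigma(s)-F(s)\|\le(3+4\sqrt d)\varepsilon$ for all $s\in Q$. □

**Theorem 5.3.** *Fix a schedule violating Slow Decay, and consider the following properties of a family $(F_w)$.*

*(i) Every $F_w$ is nonexpansive, and the family is computable in polynomial space.*

*(ii) A polynomial time algorithm, given $(w,k)$, produces a regular program with optimal set $Q\times\{0\}$ whose selection map is uniformly within $2^{-k}$ of $F_w$.*

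*Then (i) implies (ii). For $r(t)=1/t$ and $t_0=1$, the two properties are equivalent.*

**Proof.** For the first assertion repeat the preceding proof with Proposition 3.2 in place of Theorem 3.1. The half-spaces are now computable in polynomial time, so a circuit for them can be built in polynomial time.

For the converse it suffices to prove the following. If $r(t)=1/t$, the program is regular and $u_0$ is rational and feasible, then $u_\infty$ can be approximated within $\varepsilon=2^{-k}$ in polynomial space. We use the standard size bounds for rational polyhedra [20], including the fact that the constant in Hoffman's error bound is moderate. In particular, Lemma 2.1 holds with $\Gamma$ and $1/\rho$ moderate.

*Step 1: Bounded multipliers.* For $Z\ge Z_0$, (2.2) gives

$$\frac d{dt}\ln Z=\frac tZ\langle A'\lambda,\dot u\rangle+\frac1{tZ}\sum_i\lambda_i\ln\lambda_i\le-\frac{\rho^2Z}{8\Gamma^2}+\ln Z .$$

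Since $Z(1)\le m$, it follows that $Z$ stays below a moderate $Z_1$. Thus $u$ and $\dot u$ have moderate bounds, and $A_iu-b_i\le(\ln Z_1)/t$.

*Step 2: A moderate horizon suffices.* Let $v$ be the optimal value. For $p\in S$, (2.1) gives

$$\frac d{dt}\tfrac12\|u-p\|^2\le m/t-(c'u-v).$$

Averaging over $[T,2T]$, we find a time $\bar t$ in this interval at which $c'u-v$ is at most a moderate multiple of $1/T$. By Hoffman's bound, $\operatorname{dist}(u(\bar t),S)\le\varepsilon$ once $T$ exceeds a moderate threshold.

Let $I_0$ be the set of rows that are active on all of $S$. Move the projection of $u(\bar t)$ onto $S$ slightly towards a relative interior point of polynomial size. This gives $p\in S$ with $\|u(\bar t)-p\|\le2\varepsilon$, whose slacks outside $I_0$ have moderate reciprocals.

By strict complementarity, $c=-\sum_{i\in I_0}\bar\lambda_iA_i'$ with positive rationals $\bar\lambda_i$ of polynomial size. The function

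$$a\mapsto\sum_{i\in I_0}\big(e^{A_ia}-\bar\lambda_iA_ia\big)$$

is coercive on the span of these rows. Its minimizer $a$ there has moderate norm, since the minimum is at most $m$. It satisfies $c+\sum_{i\in I_0}e^{A_ia}A_i'=0$.

Put $p(t)=p+a/t$. Monotonicity of the gradient gives, almost everywhere,

$$\frac d{dt}\|u-p(t)\|\le\frac{\|a\|}{t^2}+\sum_{i\notin I_0}\|A_i\|\exp\big(A_ia-t(b_i-A_ip)\big).$$

For a sufficiently large moderate $T$, the right side has integral at most $\varepsilon$ over $[T,\infty)$. Then $\|u(t)-p\|\le5\varepsilon$ for all $t\ge\bar t$, and hence $\|u(2T)-u_\infty\|\le10\varepsilon$.

*Step 3: Integration.* Replace each $\lambda_i$ in the vector field by $\min\{\lambda_i,Z_1\}$. The solution is unchanged. On $[1,2T]$ the new field is minus the gradient of a convex function, with a moderate Lipschitz constant in $u$. Also $\dot u$ has a moderate Lipschitz constant in $t$.

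Explicit Euler steps of sufficiently small length $h$ are therefore nonexpansive, so local errors add. Rounding each step to within $h^2$, the final error is a moderate multiple of $h$. A moderate number of steps suffices, and only the current point and a counter need to be stored. □

**Corollary 5.4.** *Fix a schedule violating Slow Decay.*

*(a) There is a regular program for which no function $\vartheta:S\to\mathbb R$ satisfies*

$$u_\infty\in\operatorname*{argmin}_{x\in S}\big\{\vartheta(x)+\tfrac12\|x-u_0\|^2\big\}\quad\text{for all }u_0\in S.$$

*(b) Consider regular programs with $S=[-1,1]\times\{0\}$, and let $u_0=0$. It is PSPACE-hard to distinguish the case where the first coordinate of $u_\infty$ exceeds $\frac12$ from the case where it is below $-\frac12$. For $r(t)=1/t$ and $t_0=1$, this promise problem is PSPACE-complete.*

**Proof.** A rule as in (a) is monotone in $u_0$, whereas $\Sigma$ can be arbitrarily close to $s\mapsto-s$. For (b), apply Theorem 5.3 to the constant maps $F_w=\pm1$, where the sign records membership of $w$ in a PSPACE-complete language. The upper bound was established in the proof of that theorem. □

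Under (A) optimal points do not move, so the initial points must be placed elsewhere. With this change the same conclusion holds.

**Theorem 5.5.** *Let $F:Q\to Q$ be nonexpansive and $k\ge1$. There are a regular program with optimal set $Q\times\{0\}$ and a rational vector $p_0$ such that, for every $s\in Q$, the point $(s,p_0)$ is feasible and the solution of (A) starting there has its limit within $2^{-k}$ of $(F(s),0)$. For a family computable in polynomial space, the program and $p_0$ can be constructed in polynomial time. The norm of $p_0$ may be exponentially large in the size of the input.*

**Proof.** Choose $\varepsilon$ and the half-spaces as in Theorems 5.2 and 5.3. Take $\theta^*(t)=1-t$ on $J=[0,\frac34]$, and choose $\omega,\varepsilon_1,\gamma,M$ as in Proposition 5.1.

Use the variables $u=(y,C\theta,\zeta)$, the constraints (4.2) together with $\theta\ge0$, and the objective $C^2\theta+\gamma'(z-z^*)$. As in Lemma 4.2, the program is regular with optimal set $Q\times\{0\}$ when $C^2>L\|\gamma\|_1$. Start from $y=(s,0)$, $\theta=1$, $z=z^\circ$.

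Solutions of (A) are feasible, satisfy $\langle\dot u,u-\bar u\rangle\le c'(\bar u-u)$ for feasible $\bar u$, and obey $\frac d{dt}c'u=-\|\dot u\|^2$ almost everywhere [7]. Hence, for $\bar y\in[-6,6]^D$ and $\bar\theta\in[0,6]$,

$$\langle\dot y,y-\bar y\rangle+C^2(\dot\theta+1)(\theta-\bar\theta)\le g(\bar x)-g(x)+e,\qquad e=2\delta R\sqrt n\,\|\dot u\| .$$

Moreover $\int\|\dot u\|^2\le C^2+2M$. So once $C$ is fixed, a moderate $1/\delta$ gives $\int_Je\le\varepsilon_1$.

Taking $\bar x=(y(t),\theta^*(t))$ yields $(\theta-\theta^*)^2\le(3M+2)/C^2$ on $J$. For a large moderate $C$, (5.7) therefore holds on all of $J$. Step 4 of Proposition 5.1 now applies with $h=0$ and gives (5.11).

Afterwards the objective does not increase, so $\theta\le\theta(\frac34)+2M/C^2\le\frac38$ when $C$ is large. As in Step 5, every constraint containing a visible coordinate is then inactive, and these coordinates remain constant. The solution converges to an optimal point by [8], which completes the proof. □

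**Remark 5.6.** The failure of Slow Decay enters only at the end of Step 5. For every schedule the flow carries out the prescribed map during the fixed interval $[t_0,t_1]$. The tail of the schedule decides whether the outcome can be retained or must give way to the centroid.

Auxiliary variables cannot be omitted altogether: when $n=d=1$ the flow preserves order, so it cannot approximate $s\mapsto-s$. We do not know whether their number can be bounded in terms of $d$ alone, as it is in Theorem 3.1.
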